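# DUALITY AND EXACT CALCULUS FOR NONCONVEX NORMAL CONES IN ARBITRARY BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** To a closed subset $S$ of an arbitrary Banach space we attach a cone of generalized normals. These are limits of linear functionals in the sense of their suprema over bounded sets. For $A$ bounded and $C$ bounded and convex, we prove that the inclusion $S+tA\subset S+tC$ holds locally to first order if and only if no generalized normal is larger on $A$ than on $C$. This yields, for generalized normals, an extremal principle, calculus rules under the usual finite-dimensional hypotheses, and a Fritz John rule for vector optimization. All hold at the reference point, without normal compactness or Asplund assumptions. We also characterize the metric regularity of smooth systems with nonconvex pointwise constraints in $L^\infty$.

## 1. Introduction

It is known from the work of Mordukhovich [21–22] and Ioffe [14] that, in finite dimensions, the limiting normal cone at a single point answers the basic first-order questions about closed sets. It separates extremal systems, it characterizes metric regularity, and it obeys calculus rules whose qualification conditions involve that point only.

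In infinite dimensions a weak-star limit of unit normals may vanish. Jourani and Thibault [18] pointed out the absence of general verifiable results in this setting. They proved that a trivial kernel of the approximate coderivative ensures metric regularity for partially compactly epi-Lipschitz mappings, and they derived Lagrange multipliers under a similar hypothesis. Later work weakened such compactness hypotheses but retained them. In Asplund spaces the pointwise theory rests on sequential normal compactness and its partial versions [22–23]. In general Banach spaces one has sufficient conditions involving their topological analogues [16, 19]; see also [11, 17]. Without compactness, the available results are fuzzy or require estimates on a whole neighbourhood.

This obstruction cannot be removed inside $X^*$. Two closed subspaces whose sum is dense and not closed can be pulled apart by arbitrarily small translations, yet no nonzero functional separates them.

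In this paper we obtain a pointwise theory in all Banach spaces, without compactness, by enlarging $X^*$. Our starting point is that the hypothesis of [18] (partial compact epi-Lipschitz behaviour) and its conclusion (openness at a linear rate) have the same form:

$$S\cap(x_0+\gamma B_X)+tA\subset S+tC\qquad\text{for all }t\in\,]0,\gamma[.\tag{1}$$

The pseudo-Lipschitz and epi-Lipschitz properties also have this form, and so does Clarke tangency up to a first-order error. We therefore look for a dual object that decides all such inclusions at once.

Identify $x^*\in X^*$ with the function $A\mapsto\sup_A x^*$ on bounded sets, and let $X^\sharp$ be the pointwise closure of $X^*$. In §3 we define a closed cone $N^\sharp(S,x_0)\subset X^\sharp$ from the convex cones that support $S$ near $x_0$. Our main result (Theorem 4.2) says that, for $S$ closed, $A$ bounded and $C$ bounded and convex, (1) holds to first order if and only if

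$$\xi(A)\le\xi(C)\qquad\text{for all }\xi\in N^\sharp(S,x_0).$$

No other closed cone of $X^\sharp$ has this property, and in general no subset of $X^*$ has it. In finite dimensions $N^\sharp$ is the limiting normal cone. In every Banach space the linear parts of its elements are exactly the approximate normals used in [18] (Theorem 4.5).

In §5 we deduce the extremal principle and the intersection, chain and sum rules. The rules are inclusions at the reference point. They require closedness, the usual pointwise qualification condition and, for compositions and sums of multivalued mappings, the usual inner semicontinuity. In §6 we treat metric regularity and compute $N^\sharp$ for pointwise constraints in $L^\infty$. This gives a necessary and sufficient condition in terms of ordinary measures, although weak-star limits tend to convexify the normals to such sets (see [20] for $L^p$). Section 7 gives the multiplier rule. The price of this generality is that $X^\sharp$ is not a vector space: its addition is multivalued.

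The closest precedents of the duality theorem are the multidirectional mean value inequality and the approximate invariance criterion in Hilbert spaces [6–7], and Pang's finite-dimensional extension of the Mordukhovich criterion [24]. Sets replace tangent vectors in [2, 4, 8]. The lattice of support functions goes back to Hörmander [13] and has been used to represent measures of noncompactness [5]. Lemma 2.3 adapts the averaging of norms of Asplund [1]; for renormings relative to a given function, see Raja [26].

## 2. Preliminaries

The spaces $X,Y,Z$ are real Banach spaces, and products carry the sum norm. We write $B_X$ and $B_X^*$ for the closed unit balls, $d(\cdot,S)$ for the distance function and $\operatorname{Gr}F$ for the graph of $F$. Bounded sets are nonempty and cones contain $0$. All our notions are local, so closedness is needed only near the reference point. A functional $x^*$ is a *Fréchet normal* to $S$ at $x\in S$ if $\langle x^*,u-x\rangle\le o(\|u-x\|)$ for $u\in S$.

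For $x^*\in X^*$ and a bounded set $A\subset X$, put $x^*(A)=\sup_{a\in A}\langle x^*,a\rangle$.

**Definition 2.1.** The space $X^\sharp$ of *generalized functionals* is the closure of $X^*$ in the space of real functions on the bounded subsets of $X$, with the topology of pointwise convergence. We put $\|\xi\|=\xi(B_X)$.

By passage to the limit, each $\xi\in X^\sharp$ satisfies, for $t\ge0$,

$$\begin{gathered}\xi(A+tC)=\xi(A)+t\xi(C),\qquad \xi(A\cup C)=\max\{\xi(A),\xi(C)\},\\ \xi(\overline{\operatorname{co}}\,A)=\xi(A),\qquad |\xi(A)|\le\|\xi\|\sup_{a\in A}\|a\|.\end{gathered}\tag{2}$$

The norm is continuous on $X^\sharp$. By Tychonoff's theorem, *balls and spheres of $X^\sharp$ are compact*. Every neighbourhood of $\xi$ contains $(W\cap X^*)+\delta B_X^*$ for some neighbourhood $W$ of $\xi$ and some $\delta>0$. In particular, two nets in $X^*$ whose difference tends to zero in norm have the same limits.

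The *linear part* $\xi^\circ\in X^*$ is given by $\langle\xi^\circ,x\rangle=\xi(\{x\})$. It depends weak-star continuously on $\xi$. By (2) and approximation by finite sets, $\xi(H)=\xi^\circ(H)$ for compact $H$. Hence $X^\sharp=X^*$ in finite dimensions. We call $\xi$ *singular* if $\xi^\circ=0$. For example, a cluster point of an orthonormal sequence is singular and has norm one.

For a bounded operator $T:X\to Y$, the formula $(T^\sharp\eta)(A)=\eta(TA)$ defines the continuous extension $T^\sharp:Y^\sharp\to X^\sharp$ of $T^*$. For $\lambda\in\mathbb R$ we put $\lambda\xi=(\lambda I)^\sharp\xi$. The *components* $\rho_j$ of $\rho\in(Y_1\times\dots\times Y_m)^\sharp$ are its restrictions to the factors. They satisfy $\|\rho\|=\max_j\|\rho_j\|$. On $X\times Y$ we denote them by $\rho_X,\rho_Y$.

The *sum* $\xi_1+\dots+\xi_m$ is the set of limits of nets $x^*_{1,i}+\dots+x^*_{m,i}$, where $x^*_{j,i}\in X^*$ and $x^*_{j,i}\to\xi_j$. The following facts are immediate:

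- zero terms may be dropped, and linear parts add;
- $0\in\xi_1+\xi_2$ if and only if $\xi_2=-\xi_1$;
- $\xi\in\sum\xi_j$ implies $T^\sharp\xi\in\sum T^\sharp\xi_j$.

If $T=(T_1,\dots,T_m)$ maps $X$ into $Y_1\times\dots\times Y_m$, a net of functionals converging to $\rho$ shows that

$$T^\sharp\rho\in T_1^\sharp\rho_1+\dots+T_m^\sharp\rho_m.\tag{3}$$

Closed cones of $X^\sharp$ can be separated from points without any convexity.

**Lemma 2.2.** *Let $M\subset X^\sharp$ be a closed cone and let $\xi\notin M$. There are closed convex bounded sets $A,C$ such that $\xi(A)>\xi(C)$, while $\eta(A)<\eta(C)$ for all nonzero $\eta\in M$.*

*Proof.* The functions $\eta\mapsto\eta(A)-\eta(C)$ form a vector space $\mathscr L$ containing the norm. It is a lattice, because
$$|\eta(A)-\eta(C)|=\eta(2(A\cup C))-\eta(A+C).$$
We may suppose $\|\xi\|=1$. There are bounded sets $E_1,\dots,E_m$ and $\delta>0$ such that $\sum_j|\eta(E_j)-\xi(E_j)|>\delta$ for all $\eta\in M$. The function
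$$\eta\mapsto\delta\|\eta\|-\sum_j\big|\eta(E_j)-\|\eta\|\,\xi(E_j)\big|$$
belongs to $\mathscr L$. It is positive at $\xi$ and, by homogeneity, negative on $M\setminus\{0\}$. By (2), the two sets representing it may be replaced by their closed convex hulls. $\square$

The next lemma takes the place of a smoothness assumption on $X$.

**Lemma 2.3.** *Let $E_1,\dots,E_m\subset X$ be bounded. There are $c\ge1$ and a weak-star lower semicontinuous sublinear function $q$ on $X^*$, with $\|\cdot\|\le q\le c\|\cdot\|$, having the following property. For each $\delta>0$ there is $\theta\in\,]0,1/2]$ such that every function $k\mapsto k(E_j)$ oscillates by at most $\delta$ on every convex subset of $\{1-\theta\le q\le1\}$.*

*Proof.* Let all $E_j$ lie in $RB_X$. The functions $p_0(k)=\|k\|$ and $p_j(k)=k(E_j)+R\|k\|$ are nonnegative, sublinear and weak-star lower semicontinuous. Put $q=(\sum_{j=0}^m p_j^2)^{1/2}$. If $k,l$ belong to a convex subset of $\{1-\theta\le q\le1\}$, then
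$$\sum_j(p_j(k)-p_j(l))^2=2q(k)^2+2q(l)^2-\sum_j(p_j(k)+p_j(l))^2\le4-4q\Big(\frac{k+l}2\Big)^2\le8\theta.$$
Hence $|k(E_j)-l(E_j)|\le(1+R)\sqrt{8\theta}$. $\square$

Finally we recall Ioffe's approximate subdifferential [15]. For $f$ Lipschitz near $x_0$,
$$\partial_Af(x_0)=\bigcap_L\ w^*\text{-}\limsup_{x\to x_0}\partial^-f_{x+L}(x).$$
Here $L$ runs over the finite-dimensional subspaces of $X$, and $\partial^-f_{x+L}(x)$ is the set of $x^*$ majorized on $L$ by the lower Dini derivative of $f$ at $x$. We use the following reformulation.

(A) *$x^*\in\partial_Af(x_0)$ if and only if, for every $L$ and every $\delta>0$, some $x\in x_0+\delta B_X$ is a local minimizer on $x+L$ of $u\mapsto f(u)-\langle x^*,u\rangle+\delta\|u-x\|$.*

Necessity follows from the compactness of the unit sphere of $L$. For sufficiency, double $\delta$ to make the minimum strict, and replace the norm on $L$ by a smooth 1-Lipschitz function uniformly close to it. At a nearby point $x'$ this gives an element of $\partial^-f_{x'+L}(x')$ within $2\delta$ of $x^*$ on $L$. This suffices, since $L$ may be enlarged at will.

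As in [18], $D^*F(x_0,y_0)(y^*)$ denotes the set of $x^*$ with $(x^*,-y^*)\in\mathbb R_+\partial_Ad((x_0,y_0),\operatorname{Gr}F)$.

## 3. Tangent pairs and generalized normals: examples and properties

In this section and the next, $S\subset X$ is closed and $x_0\in S$.

**Definition 3.1.** Let $A,C\subset X$ be bounded, with $C$ convex. The pair $(A,C)$ is *tangent* to $S$ at $x_0$ if for each $\varepsilon>0$ there is $\gamma>0$ such that

$$S\cap(x_0+\gamma B_X)+tA\subset S+t(C+\varepsilon B_X)\qquad\text{for all }t\in\,]0,\gamma[.\tag{4}$$

It is *exact* if (1) holds for some $\gamma>0$.

*Examples.* (1) The pair $(\{v\},\{0\})$ is tangent precisely when $v$ is a Clarke tangent vector. The pair $(A,\{0\})$ is tangent precisely when $A$ is a uniform tangent set [2].

(2) The set $S$ is compactly epi-Lipschitz [3] precisely when $(B_X,H)$ is exact for some compact convex $H$.

(3) Let $S=\operatorname{Gr}F$, where $F:X\rightrightarrows Y$. Each property below amounts to the exactness of a pair of the indicated form.

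| Property of $F$ | $A$ | $C$ |
|---|---|---|
| open at a linear rate | $\{0\}\times B_Y$ | $aB_X\times\{0\}$ |
| pseudo-Lipschitz | $B_X\times\{0\}$ | $\{0\}\times aB_Y$ |
| partially compactly epi-Lipschitz [18] | $\{0\}\times B_Y$ | compact |
| uniformly compactly epi-Lipschitz [18] | $\{0\}\times B_Y$ | compact, in $\{0\}\times Y$ |

Call a bounded convex set *series convex* if it contains $\sum_{n\ge1}2^{-n}c_n$ whenever it contains all the $c_n$. Closed convex bounded sets have this property, and so do their images under bounded operators. Part (b) below is the iteration of Graves [12].

**Lemma 3.2.** (a) *If $(A,C)$ is tangent, so is $(\operatorname{co}A,C)$.*

(b) *If $(A+\delta B_X,C)$ is tangent for some $\delta>0$ and $C$ is series convex, then $(A,C)$ is exact.*

*Proof.* Let $R$ bound $\|a\|+\|c\|$ on $A\times C$.

(a) Take $\varepsilon,\gamma$ as in (4) and put $\gamma'=\gamma/(1+R+\varepsilon)$. Let $x\in S\cap(x_0+\gamma'B_X)$ and $0<t<\gamma'$, and let $\sum\lambda_ia_i$ be a convex combination with all $\lambda_i>0$. Apply (4) successively with the vectors $a_i$ and the steps $\lambda_it$. All intermediate points stay in $x_0+\gamma B_X$, and the convexity of $C+\varepsilon B_X$ gives the assertion.

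(b) Take $\gamma$ for the pair $(A+\delta B_X,C)$ and $\varepsilon=\delta/2$, and put $\gamma'=\gamma/(1+R+2\delta)$. Let $u_0\in S\cap(x_0+\gamma'B_X)$, $0<t<\gamma'$ and $a\in A$. Put $t_n=2^{-n}t$ and $b_0=0$. Choose inductively $u_n\in S$, $c_n\in C$ and $b_n\in B_X$ with
$$u_{n-1}+t_n(a+\delta b_{n-1})=u_n+t_nc_n+t_{n+1}\delta b_n.$$
Since $\|u_n-u_{n-1}\|\le(R+2\delta)t_n$, the points $u_n$ stay in $x_0+\gamma B_X$ and converge to some $u\in S$. On summation the terms in $b_n$ cancel. We obtain $u_0+ta=u+t\sum2^{-n}c_n\in S+tC$. $\square$

**Definition 3.3.** A nonempty weak-star compact convex set $K\subset X^*$ is *normal* to $S$ at $x\in S$ if
$$\min_{k\in K}\langle k,u-x\rangle\le0\qquad\text{for all }u\in S\text{ near }x.$$
The *generalized normal cone* $N^\sharp(S,x_0)$ consists of those $\xi\in X^\sharp$ such that, for all neighbourhoods $W$ of $\xi$ and $V$ of $x_0$, some set $K\subset W$ is normal to $S$ at some point of $S\cap V$.

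For $F:X\rightrightarrows Y$ with closed graph and $y_0\in F(x_0)$, we put
$$D^\sharp F(x_0,y_0)(\eta)=\{\rho_X:\rho\in N^\sharp(\operatorname{Gr}F,(x_0,y_0)),\ \rho_Y=-\eta\}$$
and $\operatorname{Ker}D^\sharp F(x_0,y_0)=\{\eta:0\in D^\sharp F(x_0,y_0)(\eta)\}$.

Clearly $N^\sharp(S,x_0)$ is a closed cone.

**Proposition 3.4.** *The cone $N^\sharp(S,x_0)$ contains every limit in $X^\sharp$ of a net of Fréchet normals to $S$ at points tending to $x_0$. If $X$ is Asplund, it contains nothing else. In particular, it is the limiting normal cone when $X$ is finite dimensional.*

*Proof.* If $x^*$ is a Fréchet normal at $x$, then $x^*+\delta B_X^*$ is normal at $x$ for every $\delta>0$. This proves the first assertion.

If $K$ is normal at $x$, then $x$ is a local minimizer on $S$ of the convex Lipschitz function $u\mapsto\max_{k\in K}\langle k,x-u\rangle$, whose subgradients all lie in $-K$. In an Asplund space, Fabian's fuzzy sum rule ([10], [22, Theorem 2.33]) then gives, for each $\delta>0$, a Fréchet normal belonging to $K+\delta B_X^*$ at a point of $S\cap(x+\delta B_X)$. $\square$

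## 4. The duality theorem

We first show that a convex set lying away from $S$ produces a normal set on which finitely many prescribed support functions are almost constant.

**Lemma 4.1.** *Let $E_1,\dots,E_m$ be bounded and let $c$ be given by Lemma 2.3. Let $x\in S$ and $t>0$, and let $E\subset RB_X$ be a nonempty convex set such that $x+tE$ is at positive distance from $S$. Then for each $\delta>0$ there are $u\in S$, a set $K$ normal to $S$ at $u$, and $k_0\in K$ such that:*

(i) *$\|u-x\|\le(c+1)Rt$;*

(ii) *each function $k\mapsto k(E_j)$ oscillates by at most $\delta$ on $K$;*

(iii) *$\|k_0\|\ge1/(2c)$ and $\inf_{e\in E}\langle k_0,e\rangle>0$.*

*Proof.* Take $q$ from Lemma 2.3, and take $\theta$ corresponding to $\delta/2$. The set $Q=\{q\le1\}$ is weak-star compact and convex, and $c^{-1}B_X^*\subset Q\subset B_X^*$. The function $\ell(k)=\inf_{e\in E}\langle k,e\rangle$ is concave, positively homogeneous and weak-star upper semicontinuous, and $|\ell|\le R$ on $Q$. For $v\in X$ and $r\in[0,t]$ put
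$$h(v,r)=\max_{k\in Q}\,[\,r\ell(k)-\langle k,v-x\rangle\,],\qquad\mu(r)=\inf_{v\in S}h(v,r).$$
With $B_X^*$ in place of $Q$, the maximum would be $d(v,x+rE)$. Hence

$$c^{-1}d(v,x+rE)\le h(v,r)\le d(v,x+rE).\tag{5}$$

The function $h$ is 1-Lipschitz in $v$ and $R$-Lipschitz in $r$. Thus $\mu$ is continuous, with $\mu(0)=0$ and $\mu(t)=2\alpha$ for some $\alpha>0$.

Let $r_0$ be the last point at which $\mu=\alpha$, and divide $[r_0,t]$ into intervals of length at most $\alpha\theta/(2R)$. One of them, say $[s,s']$, satisfies $\alpha\le\mu(s)<\mu(s')$.

Choose $\sigma>0$ with $4\sigma\|e\|\le\delta$ for all $e\in\bigcup_jE_j$. Ekeland's principle [9] gives $u\in S$ such that

$$h(u,s)<\mu(s'),\qquad h(u,s)\le h(v,s)+\sigma\|v-u\|\quad\text{for all }v\in S.\tag{6}$$

Since $\mu(s')\le h(x,s')\le Rt$, assertion (i) follows from (5). Put
$$K_0=\{k\in Q:s\ell(k)-\langle k,u-x\rangle\ge(1-\theta)h(u,s)\},\qquad K=K_0+\sigma B_X^*.$$
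Both sets are nonempty, convex and weak-star compact. By homogeneity,
$$s\ell(k)-\langle k,u-x\rangle\le q(k)h(u,s).$$
As $h(u,s)\ge\alpha>0$, we have $q\ge1-\theta$ on $K_0$. Lemma 2.3 and the choice of $\sigma$ now give (ii).

Suppose that $\|v-u\|+R|r-s|\le\alpha\theta/2$ and that $k$ attains the maximum defining $h(v,r)$. Then
$$s\ell(k)-\langle k,u-x\rangle\ge h(v,r)-\alpha\theta/2\ge h(u,s)-\alpha\theta,$$
so $k\in K_0$. Moreover,

$$h(v,r)-h(u,s)\le(r-s)\ell(k)-\langle k,v-u\rangle.\tag{7}$$

Take first $r=s$ and $v\in S$ near $u$. By (6) and (7), $\langle k,v-u\rangle\le\sigma\|v-u\|$. Hence $K$ is normal to $S$ at $u$.

Take next $(v,r)=(u,s')$ and call the maximizer $k_0$. Since $h(u,s')\ge\mu(s')>h(u,s)$, inequality (7) gives $\ell(k_0)>0$. Finally, $c\|k_0\|\ge q(k_0)\ge1/2$. $\square$

**Theorem 4.2.** *Let $S$ be a closed subset of a Banach space $X$ and let $x_0\in S$. Let $A,C\subset X$ be bounded, with $C$ convex.*

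(a) *The pair $(A,C)$ is tangent to $S$ at $x_0$ if and only if $\xi(A)\le\xi(C)$ for all $\xi\in N^\sharp(S,x_0)$.*

(b) *If $C$ is series convex and $\xi(A)<\xi(C)$ for all nonzero $\xi\in N^\sharp(S,x_0)$, then $(A,C)$ is exact.*

(c) *The cone $N^\sharp(S,x_0)$ is the set of all $\xi\in X^\sharp$ such that $\xi(A)\le\xi(C)$ for every tangent pair $(A,C)$. It is the only closed cone of $X^\sharp$ for which* (a) *holds for all pairs.*

*Proof.* (a) Let $(A,C)$ be tangent. By Lemma 3.2(a) and (2), we may suppose $A$ convex. Assume that $\xi(C)<\alpha<\beta<\xi(A)$ for some $\xi\in N^\sharp(S,x_0)$. Put $r=\|\xi\|+1$ and $\varepsilon=(\beta-\alpha)/r$, and take $\gamma$ from (4). There is a set $K$, normal at some $x\in S\cap(x_0+\gamma B_X)$, such that
$$k(C)<\alpha,\qquad k(A)>\beta,\qquad\|k\|<r\qquad\text{for all }k\in K.$$
Since $K$ is weak-star compact and both $K$ and $A$ are convex, the minimax theorem [28] gives
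$$\sup_{a\in A}\min_{k\in K}\langle k,a\rangle=\min_{k\in K}k(A)>\beta.$$
Fix $a\in A$ with $\langle k,a\rangle>\beta$ for all $k\in K$. By (4), for $t\in\,]0,\gamma[$ there is $u_t\in S\cap(x+t(a-C-\varepsilon B_X))$. Then $u_t\to x$ as $t\downarrow0$, and
$$\langle k,u_t-x\rangle>t(\beta-\alpha-\varepsilon r)=0\qquad\text{for all }k\in K.$$
This contradicts the normality of $K$.

Conversely, suppose that $(A,C)$ is not tangent. There are $\varepsilon>0$, $x_n\to x_0$ in $S$, $t_n\downarrow0$ and $a_n\in A$ with
$$x_n+t_na_n\notin S+t_n(C+2\varepsilon B_X).$$
The convex sets $E^n=a_n-C-\varepsilon B_X$ lie in one ball $RB_X$, and $x_n+t_nE^n$ is at distance at least $\varepsilon t_n$ from $S$.

Let $i=(\mathscr E,\delta)$ consist of a finite family of bounded sets and a positive number. The constant $c$ of Lemma 4.1 depends only on $\mathscr E$. Choose $n$ with $\|x_n-x_0\|+(c+1)Rt_n\le\delta$. Apply the lemma to $x_n,t_n,E^n$ with the tolerance $\delta/(2c)$, and divide the resulting set by $\|k_0\|$. We obtain a set $K_i$, normal at a point of $x_0+\delta B_X$, on which $k\mapsto k(E)$ oscillates by at most $\delta$ for each $E\in\mathscr E$. We also obtain $k_i\in K_i$ with
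$$\|k_i\|=1,\qquad k_i(A)\ge\langle k_i,a_n\rangle>k_i(C)+\varepsilon.$$

Direct the indices by increasing $\mathscr E$ and decreasing $\delta$. The net $(k_i)$ has a cluster point $\xi$ in the compact unit sphere of $X^\sharp$. By the bound on the oscillations, each neighbourhood of $\xi$ contains $K_i$ for a cofinal set of indices. Hence $\xi\in N^\sharp(S,x_0)$, and $\xi(A)\ge\xi(C)+\varepsilon$.

(b) The unit sphere of $N^\sharp(S,x_0)$ is compact. So there is $\delta>0$ such that $\xi(A+\delta B_X)\le\xi(C)$ on $N^\sharp(S,x_0)$. Apply (a) and Lemma 3.2(b).

(c) Let $M$ be any closed cone for which (a) holds. Its elements satisfy the inequalities of all tangent pairs. If $\xi\notin M$, Lemma 2.2 provides a pair that is tangent, by (a) for $M$, and that satisfies $\xi(A)>\xi(C)$. Thus $M$ is the set described in the statement. $\square$

The passage from $X^*$ to $X^\sharp$ cannot be avoided.

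**Example 4.3.** Let $S=\{(x,r)\in\ell^1\times\mathbb R:r\ge-\|x\|\}$, with the origin as reference point. The pair $(B_{\ell^1}\times\{1\},\{0\})$ is tangent. So a nonzero linear functional satisfying the inequalities of all tangent pairs must be a positive multiple of some $(x^*,-1)$. But $(x^*,-1)$ violates the inequality of the pair
$$A=\{(0,-1)\},\qquad C=\{(h,\langle x^*,h\rangle):\|h\|\le1\}.$$
This pair is tangent. Indeed, given $x$, $t$ and $\varepsilon$, take $h=\pm e_n$ with $\langle x^*,h\rangle\le0$ and with $n$ so large that $\|x-th\|\ge\|x\|+t-\varepsilon t$.

Thus $0$ is the only linear functional satisfying all the inequalities. Since $(A,\{0\})$ is not tangent, no subset of the dual space can replace $N^\sharp$ in Theorem 4.2(a).

**Corollary 4.4.** *If $S$ is convex, then $N^\sharp(S,x_0)=\{\xi:\xi((S-x_0)\cap B_X)=0\}$.*

*Proof.* Put $A=(S-x_0)\cap B_X$. The identity $x+t(s-x_0)=(1-t)x+ts+t(x-x_0)$ shows that $(A,\{0\})$ is tangent. As $0\in A$, this gives one inclusion.

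Conversely, let $\xi(A)=0$ and $0<\delta<1$. Each neighbourhood of $\xi$ contains some $x^*$ with $x^*(A)<\delta^2$. Ekeland's principle, applied to $-x^*$ on $S\cap(x_0+B_X)$, shows that $x^*+\delta B_X^*$ is normal at a point of $x_0+\delta B_X$. $\square$

We now identify the part of $N^\sharp$ that survives weak-star limits.

**Theorem 4.5.** $\ \partial_Ad(x_0,S)=\{\xi^\circ:\xi\in N^\sharp(S,x_0),\ \|\xi\|\le1\}$.

*Proof.* Write $d=d(\cdot,S)$ and let $M$ be the right-hand side, which is weak-star compact.

Let $\xi\in N^\sharp(S,x_0)$ with $\|\xi\|<1$. Given a finite-dimensional $L$ and $\delta>0$, there is a set $K\subset B_X^*$, normal at some $x\in x_0+\delta B_X$, with $(k-\xi^\circ)(B_L)\le\delta$ for all $k\in K$. The function $u\mapsto\min_K\langle k,u-x\rangle$ is 1-Lipschitz and nonpositive on $S$ near $x$. It is therefore at most $d$ near $x$. Hence
$$d(u)\ge\langle\xi^\circ,u-x\rangle-\delta\|u-x\|$$
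for $u\in x+L$ near $x$, and (A) gives $\xi^\circ\in\partial_Ad(x_0)$. By scaling and closedness, $M\subset\partial_Ad(x_0)$.

For the converse, let $S'$ be the epigraph of $d$, with reference point $(x_0,0)$. If $(A,C)$ is tangent to $S$, then $(A\times\{0\},C\times\{0\})$ is tangent to $S'$. Indeed, let $x$ be near $x_0$, let $t$ be small and let $a\in A$. Applying (4) at a point $p\in S$ with $\|x-p\|\le d(x)+\varepsilon t$, we find $c\in C$ with $d(x+t(a-c))\le d(x)+2\varepsilon t$. The pair $(B_X\times\{1\},\{0\})$ is also tangent to $S'$.

By Theorem 4.2, the components $\xi$ and $-\lambda$ of any $\rho\in N^\sharp(S',(x_0,0))$ therefore satisfy $\xi\in N^\sharp(S,x_0)$ and $\|\xi\|\le\lambda$. Thus $\rho^\circ=\lambda(m,-1)$ for some $m\in M$.

Let $x^*\notin M$. There are a finite-dimensional $L$ and $\delta>0$ such that $(m-x^*)(B_L)\ge2\delta$ for all $m\in M$. The set $C=\{(h,\langle x^*,h\rangle):h\in B_L\}$ is compact and convex, so
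$$\rho(C)=\lambda(m-x^*)(B_L)\ge2\delta\lambda=\rho(\{(0,-2\delta)\}).$$
By Theorem 4.2(a), the pair $(\{(0,-2\delta)\},C)$ is tangent to $S'$. Take $\varepsilon=\delta/2$ in (4). For all $x$ near $x_0$ and all small $t>0$, there is $h\in B_L$ with
$$d(x-th)+t\langle x^*,h\rangle\le d(x)-\tfrac32\delta t.$$
By (A), $x^*\notin\partial_Ad(x_0)$. $\square$

**Corollary 4.6.** (a) *If $A$ is compact and $C$ is compact and convex, then $(A,C)$ is tangent if and only if $x^*(A)\le x^*(C)$ for all $x^*\in\partial_Ad(x_0,S)$.*

(b) *The set $S$ is compactly epi-Lipschitz at $x_0$ if and only if $N^\sharp(S,x_0)$ contains no nonzero singular element.*

*Proof.* Part (a) follows from Theorems 4.2 and 4.5.

For (b), an exact pair $(B_X,H)$ with $H$ compact gives $\|\xi\|\le\xi^\circ(H)$ for every normal $\xi$. Conversely, suppose that no unit normal is singular. For each unit normal $\xi$ choose $h$ with $\langle\xi^\circ,h\rangle>1$. By compactness, there is a polytope $H$ with $\xi(H)>\|\xi\|$ for all nonzero normals. Apply Theorem 4.2(b). $\square$

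*Remark.* Part (b) is a form of Ioffe's dual characterization of compactly epi-Lipschitz sets [16]. The role of the classical compactness assumption is thus to exclude singular normals. In what follows we keep them.

## 5. Calculus

Each rule is obtained by transporting tangent pairs and applying Theorem 4.2.

**Lemma 5.1.** *Let $T:X\to Y$ be a bounded operator. Let $S\subset X$ and $D\subset Y$ be closed, with $x_0\in S$ and $T(S)\subset D$. Suppose that, for each neighbourhood $V$ of $x_0$, the set $T(S\cap V)$ contains all points of $D$ near $Tx_0$. Then $T^\sharp N^\sharp(D,Tx_0)\subset N^\sharp(S,x_0)$.*

*Proof.* If $(A,C)$ is tangent to $S$, applying $T$ to (4) shows that $(TA,TC)$ is tangent to $D$. Hence $T^\sharp\eta(A)\le T^\sharp\eta(C)$ for $\eta\in N^\sharp(D,Tx_0)$. Apply Theorem 4.2(c). $\square$

**Theorem 5.2.** *For $j=1,\dots,m$, let $T_j:X\to Y_j$ be bounded operators between Banach spaces and let $D_j\subset Y_j$ be closed. Let $x_0$ belong to $S=\{x:T_jx\in D_j\text{ for all }j\}$. Suppose that*

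$$\eta_j\in N^\sharp(D_j,T_jx_0)\ \text{ and }\ 0\in\sum_jT_j^\sharp\eta_j\quad\Longrightarrow\quad\eta_1=\dots=\eta_m=0.\tag{Q}$$

(a) *Every $\xi\in N^\sharp(S,x_0)$ belongs to $\sum_jT_j^\sharp\eta_j$ for some $\eta_j\in N^\sharp(D_j,T_jx_0)$.*

(b) *There is $a>0$ such that, for all small $y=(y_1,\dots,y_m)$, the system $T_jx+y_j\in D_j$, $j=1,\dots,m$, has a solution with $\|x-x_0\|\le a\|y\|$.*

*Proof.* Put $Y=\prod Y_j$, $D=\prod D_j$, $T=(T_1,\dots,T_m)$ and $N=N^\sharp(D,Tx_0)$. A pair tangent to $D_j$, placed in the $j$th factor, is tangent to $D$. By Theorem 4.2(c), each $\rho\in N$ therefore has components $\rho_j\in N^\sharp(D_j,T_jx_0)$.

By (3) and (Q), $T^\sharp$ does not vanish on the compact unit sphere of $N$. So there is $a>0$ such that

$$\|\rho\|<a\|T^\sharp\rho\|\qquad\text{for all nonzero }\rho\in N.\tag{8}$$

By Theorem 4.2(b), the pair $(B_Y,aTB_X)$ is exact for $D$. This proves (b).

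By (8) and the compactness of balls, the cone $T^\sharp N$ is closed. Let $\xi\notin T^\sharp N$. Lemma 2.2 gives closed convex bounded sets $A,C$ such that $\xi(A)>\xi(C)$ and $\rho(TA)<\rho(TC)$ for all nonzero $\rho\in N$. The set $TC$ is series convex, so $(TA,TC)$ is exact for $D$.

Thus, for $x\in S$ near $x_0$, small $t>0$ and $v\in A$, there is $c\in C$ with $T(x+tv-tc)\in D$. This means that $(A,C)$ is exact for $S$, and hence $\xi\notin N^\sharp(S,x_0)$. We have shown that $N^\sharp(S,x_0)\subset T^\sharp N$, and (3) gives (a). $\square$

A common point $x_0$ of $S_1,\dots,S_m$ is *locally extremal* if, for some neighbourhood $V$ of $x_0$, there are arbitrarily small $y_j$ with $V\cap\bigcap_j(S_j-y_j)=\varnothing$. Taking $T_j=I$ gives the extremal principle and the intersection rule.

**Corollary 5.3.** *Let $S_1,\dots,S_m$ be closed subsets of a Banach space containing $x_0$. At least one of the following holds.*

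(a) *There are $\xi_j\in N^\sharp(S_j,x_0)$, not all zero, with $0\in\xi_1+\dots+\xi_m$.*

(b) *The point $x_0$ is not locally extremal, and $N^\sharp(\bigcap_jS_j,x_0)\subset\sum_jN^\sharp(S_j,x_0)$.*

**Theorem 5.4.** *Suppose that all the mappings below, including the composition and the sum, have closed graphs near their reference points.*

(a) *Let $F:X\rightrightarrows Y$ and $G:Y\rightrightarrows Z$, with $y_0\in F(x_0)$ and $z_0\in G(y_0)$. Suppose that $d(y_0,F(x)\cap G^{-1}(z))\to0$ as $(x,z)\to(x_0,z_0)$ in $\operatorname{Gr}(G\circ F)$, and that*
$$D^\sharp G(y_0,z_0)(0)\cap\operatorname{Ker}D^\sharp F(x_0,y_0)=\{0\}.$$
*Then $D^\sharp(G\circ F)(x_0,z_0)\subset D^\sharp F(x_0,y_0)\circ D^\sharp G(y_0,z_0)$.*

(b) *Let $F_1,F_2:X\rightrightarrows Y$, with $y_j\in F_j(x_0)$ and $y_0=y_1+y_2$. Suppose that, as $(x,y)\to(x_0,y_0)$ in $\operatorname{Gr}(F_1+F_2)$, one can write $y=v_1+v_2$ with $v_j\in F_j(x)$ and $v_j\to y_j$. Suppose also that*
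$$D^\sharp F_1(x_0,y_1)(0)\cap\big(-D^\sharp F_2(x_0,y_2)(0)\big)=\{0\}.$$
*Then, for all $\eta\in Y^\sharp$,*
$$D^\sharp(F_1+F_2)(x_0,y_0)(\eta)\subset D^\sharp F_1(x_0,y_1)(\eta)+D^\sharp F_2(x_0,y_2)(\eta).$$

*Proof.* We omit the reference points.

(a) Let $T_1,T_2,T$ be the projections of $X\times Y\times Z$ onto $X\times Y$, $Y\times Z$ and $X\times Z$. Put $S=T_1^{-1}(\operatorname{Gr}F)\cap T_2^{-1}(\operatorname{Gr}G)$. Let $\rho\in N^\sharp(\operatorname{Gr}F)$, $\sigma\in N^\sharp(\operatorname{Gr}G)$ and $\tau\in T_1^\sharp\rho+T_2^\sharp\sigma$. Then
$$\tau_X=\rho_X,\qquad\tau_Y\in\rho_Y+\sigma_Y,\qquad\tau_Z=\sigma_Z.$$
If $\tau_Y=0$, then $\eta=\sigma_Y=-\rho_Y$ satisfies

$$\tau_X\in D^\sharp F(\eta),\qquad\eta\in D^\sharp G(-\tau_Z).\tag{9}$$

For $\tau=0$, the hypothesis gives $\eta=0$, and hence $\rho=0$ and $\sigma=0$. So (Q) holds.

Now let $\omega\in N^\sharp(\operatorname{Gr}(G\circ F))$. By Lemma 5.1, $\tau=T^\sharp\omega$ belongs to $N^\sharp(S)$. Its components are $\omega_X,0,\omega_Z$. Theorem 5.2(a) and (9) finish the proof.

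(b) On $X\times Y\times Y$ put $T_j(x,v_1,v_2)=(x,v_j)$ and $T(x,v_1,v_2)=(x,v_1+v_2)$. Let $S=\bigcap_jT_j^{-1}(\operatorname{Gr}F_j)$. If $\rho^j\in N^\sharp(\operatorname{Gr}F_j)$ and $\tau\in T_1^\sharp\rho^1+T_2^\sharp\rho^2$, then $\tau_X\in\rho^1_X+\rho^2_X$, and the other two components of $\tau$ are $\rho^1_Y$ and $\rho^2_Y$. The hypothesis therefore gives (Q).

For $\omega\in N^\sharp(\operatorname{Gr}(F_1+F_2))$, Lemma 5.1 gives $T^\sharp\omega\in N^\sharp(S)$, with components $\omega_X,\omega_Y,\omega_Y$. Apply Theorem 5.2(a). $\square$

*Remark.* Part (b) contains the sum rule for lower semicontinuous functions $f_j:X\to\mathbb R\cup\{+\infty\}$ that are finite at $x_0$. Take $F_j(x)=\{r\in\mathbb R:r\ge f_j(x)\}$, $y_j=f_j(x_0)$ and $\eta=1$. The closedness and decomposition hypotheses then follow from lower semicontinuity, and only the qualification condition remains.

## 6. Metric regularity

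Let $\operatorname{reg}F(x_0,y_0)$ be the infimum of the numbers $a>0$ such that
$$d(x,F^{-1}(y))\le a\,d(y,F(x))\qquad\text{for all }(x,y)\text{ near }(x_0,y_0).$$
The mapping $F$ is *metrically regular* at $(x_0,y_0)$ if this infimum is finite. By the equivalence between regularity and openness [17, 25], it is also the infimum of the $a>0$ for which $(\{0\}\times B_Y,\ aB_X\times\{0\})$ is exact for $\operatorname{Gr}F$. For this pair, Theorem 4.2 takes the form of the finite-dimensional criterion of [21].

**Corollary 6.1.** *Let $F:X\rightrightarrows Y$ have closed graph and let $y_0\in F(x_0)$. Then*
$$\operatorname{reg}F(x_0,y_0)=\sup\{\|\eta\|:\xi\in D^\sharp F(x_0,y_0)(\eta),\ \|\xi\|\le1\}.$$
*At $(x_0,y_0)$, the mapping $F$ is metrically regular if and only if $\operatorname{Ker}D^\sharp F(x_0,y_0)=\{0\}$. It is pseudo-Lipschitz if and only if $D^\sharp F(x_0,y_0)(0)=\{0\}$.*

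*Proof.* Let $\kappa$ be the supremum. By compactness of the unit sphere, $\kappa$ is finite exactly when the kernel is trivial. If the pair above is exact, then $\|\rho_Y\|\le a\|\rho_X\|$ for all normals $\rho$, so $\kappa\le a$. If $a>\kappa$, this inequality is strict for nonzero normals, and Theorem 4.2(b) shows that the pair is exact. The last assertion follows by exchanging $X$ and $Y$. $\square$

*Remark.* This contains [18, Theorem 4.3]. Let $\rho$ be a normal with $\rho_X=0$. If $\operatorname{Ker}D^*F(x_0,y_0)=\{0\}$, Theorem 4.5 shows that $\rho$ is singular. If $F$ is also partially compactly epi-Lipschitz, then $\|\rho_Y\|\le\rho(C)=0$ for a compact set $C$.

For convex $D$, the next statement is a dual form of the theorems of Graves [12] and Robinson [27].

**Corollary 6.2.** *Let $g:X\to Y$ be strictly differentiable at $x_0$ with derivative $T$. Let $D\subset Y$ be closed, with $g(x_0)\in D$, and put $F(x)=-g(x)+D$. Then*
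$$\operatorname{reg}F(x_0,0)=\sup\{\|\eta\|:\eta\in N^\sharp(D,g(x_0)),\ \|T^\sharp\eta\|\le1\}.$$

*Proof.* Let $\rho\in N^\sharp(\operatorname{Gr}F,(x_0,0))$. If $(A,C)$ is tangent to $D$, then $(\{0\}\times A,\{0\}\times C)$ is tangent to $\operatorname{Gr}F$. Hence $\rho_Y\in N^\sharp(D,g(x_0))$.

By strict differentiability, the pair $(\{(h,-Th):h\in B_X\},\{0\})$ is tangent to $\operatorname{Gr}F$. So $\|x_i^*-T^*y_i^*\|\to0$ whenever $(x_i^*,y_i^*)\to\rho$, and therefore $\rho_X=T^\sharp\rho_Y$. Corollary 6.1 now gives the inequality $\le$.

Conversely, let $a>\operatorname{reg}F(x_0,0)$. Apply openness at the points $(x_0,u-g(x_0))$, where $u\in D$ is near $g(x_0)$. For $b\in B_Y$ and small $t$ we obtain $h\in aB_X$ with
$$u+tb+g(x_0+th)-g(x_0)\in D.$$
Thus $(B_Y,aTB_X)$ is tangent to $D$, and $\|\eta\|\le a\|T^\sharp\eta\|$ on $N^\sharp(D,g(x_0))$. $\square$

We now compute $N^\sharp$ for pointwise constraints. Let $\Omega$ be a totally disconnected compact Hausdorff space, and let $Y=C(\Omega,\mathbb R^n)$ carry the supremum of the Euclidean norm $|\cdot|$. For an arbitrary closed set $U\subset\mathbb R^n$ put
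$$D=\{u\in Y:u(\Omega)\subset U\}.$$
By the Gelfand representation, this covers $\ell^\infty$ and $L^\infty$ with the constraint $u(t)\in U$ almost everywhere. Simple functions then correspond to locally constant ones.

Fix $u_0\in D$. For $\varepsilon>0$, let $\Lambda_\varepsilon\subset Y^*$ be the cone of measures $p\nu$ such that:

- $\nu$ is a nonnegative Radon measure and $p:\Omega\to\mathbb R^n$ is locally constant;
- for some locally constant $z\in D$ with $\|z-u_0\|\le\varepsilon$, the vector $p(\omega)$ is a Fréchet normal to $U$ at $z(\omega)$ for every $\omega$.

**Proposition 6.3.** *The cone $N^\sharp(D,u_0)$ is the intersection, over $\varepsilon>0$, of the closures of $\Lambda_\varepsilon$ in $Y^\sharp$.*

*Proof.* Since $(z,p)$ takes finitely many values, $p\nu$ is a Fréchet normal to $D$ at $z$. Proposition 3.4 gives one inclusion.

Let $\xi\in N^\sharp(D,u_0)$ and $\varepsilon>0$. Write $N(z)$ for the limiting normal cone to $U$ at $z$. By the Stone–Weierstrass theorem, the lattice $\mathscr L$ of Lemma 2.2 is dense in the continuous functions on the unit sphere of $\mathbb R^n$. So for each $z\in U$ there are compact convex sets $A_z,C_z\subset\mathbb R^n$ with

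$$d(p,N(z))-\varepsilon|p|\le p(A_z)-p(C_z)<d(p,N(z))\qquad\text{for all }p\ne0.\tag{10}$$

By Theorem 4.2(b), the pair $(A_z,C_z)$ is exact for $U$ at $z$, with some constant $\gamma_z\le\varepsilon$.

Partition $\Omega$ into finitely many clopen sets $\Omega_j$ such that $|u_0-z_j|\le\gamma_{z_j}/2$ on $\Omega_j$, for suitable $z_j\in U$. Put $\gamma=\min_j\gamma_{z_j}/2$. Let $A$ be the set of $a\in Y$ with $a(\Omega_j)\subset A_{z_j}$ for all $j$, and define $C$ in the same way.

We claim that $(A,C)$ is tangent to $D$ at $u_0$. Let $u\in D\cap(u_0+\gamma B_Y)$, $a\in A$, $0<t<\gamma$ and $\theta>0$. Refine the partition so that $u+ta$ oscillates by at most $\theta t$ on each cell. At one point $\omega$ of each cell of $\Omega_j$, write $u(\omega)+ta(\omega)=v+tc$ with $v\in U$ and $c\in C_{z_j}$. The resulting locally constant functions show that $u+ta\in D+t(C+\theta B_Y)$. This proves the claim, and hence $\xi(A)\le\xi(C)$.

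The measures $\mu=p\nu$, with $\nu\ge0$ and $p$ an arbitrary locally constant function, are norm dense in $Y^*$. So $\xi$ is the limit of a net $(\mu_i)$ of such measures. For each of them, (10) gives
$$\begin{aligned}\mu(A)-\mu(C)&=\sum_j\int_{\Omega_j}\big(p(A_{z_j})-p(C_{z_j})\big)\,d\nu\\&\ge\sum_j\int_{\Omega_j}d(p,N(z_j))\,d\nu-\varepsilon\|\mu\|\ \ge\ d(\mu,\Lambda_\varepsilon)-\varepsilon\|\mu\|.\end{aligned}$$
The last step holds because every element of $N(z_j)$ is a limit of Fréchet normals at points within $\varepsilon/2$ of $z_j$.

Thus $\limsup_id(\mu_i,\Lambda_\varepsilon)\le\varepsilon\|\xi\|$ for every $\varepsilon>0$. Since $\Lambda_{\varepsilon'}\subset\Lambda_\varepsilon$ for $\varepsilon'<\varepsilon$, we get $d(\mu_i,\Lambda_\varepsilon)\to0$. Hence $\xi$ lies in the closure of $\Lambda_\varepsilon$. $\square$

The resulting criterion does not mention generalized functionals.

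**Theorem 6.4.** *Let $Y$, $D$ and $u_0$ be as above, and let $X$ be any Banach space. Let $g:X\to Y$ be strictly differentiable at $x_0$, with derivative $T$ and $g(x_0)=u_0$. Then $F=-g+D$ is metrically regular at $(x_0,0)$ if and only if there are $a,\varepsilon>0$ such that*

$$\|\mu\|\le a\|T^*\mu\|\qquad\text{for all }\mu\in\Lambda_\varepsilon.\tag{11}$$

*The infimum of these numbers $a$ equals $\operatorname{reg}F(x_0,0)$.*

*Proof.* By continuity, (11) extends to the closure of $\Lambda_\varepsilon$. Proposition 6.3 and Corollary 6.2 then give $\operatorname{reg}F(x_0,0)\le a$.

Conversely, let $a>\operatorname{reg}F(x_0,0)$. By the same two results, the nested compact sets
$$\{\eta\in\overline{\Lambda_\varepsilon}:\|\eta\|=1\ge a\|T^\sharp\eta\|\},\qquad\varepsilon>0,$$
have empty intersection. So one of them is empty, and (11) follows. $\square$

**Example 6.5.** Let $U=\{(r,s)\in\mathbb R_+^2:rs=0\}$, $X=L^\infty[0,1]$, $g(x)=(x,x)$ and $x_0=0$. Every Fréchet normal $p$ to $U$ satisfies $p_1p_2\ge0$, and hence $|p|\le|p_1+p_2|$. So (11) holds with $a=1$.

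Let $r_k$ be the Rademacher functions. The measures $\mu_k=(r_k+1,r_k-1)\,dt$ belong to every $\Lambda_\varepsilon$. Hence $(T^*\mu_k,\mu_k)$ is a Fréchet normal to $\operatorname{Gr}F$ at points arbitrarily close to the origin. This sequence converges weak-star to $(0,(1,-1)\,dt)$. By Proposition 3.4 and Theorem 4.5, $\operatorname{Ker}D^*F(0,0)\ne\{0\}$, so the approximate coderivative does not detect the regularity of $F$. In contrast, every generalized cluster point $\rho$ of the sequence has $\|\rho_X\|=2$.

## 7. Application to vector optimization problems

Consider the problem

$$\text{minimize }f(x)\quad\text{subject to }x\in S,\ \ 0\in F(x).\tag{P}$$

Here $S\subset X$ is closed, $F:X\rightrightarrows Y$ has closed graph, and $f:X\to Z$ is Lipschitz near a feasible point $x_0$. The space $Z$ is ordered by a closed convex cone $P\ne-P$.

The point $x_0$ is a *Pareto local minimum* if $f(x_0)-f(x)\notin P\setminus(-P)$ for all feasible $x$ near $x_0$. When $\operatorname{int}P\ne\varnothing$, it is a *weak Pareto local minimum* if the same holds with $\operatorname{int}P$ in place of $P\setminus(-P)$.

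Theorem 5.5 of [18] assumes that $f$ is strongly compactly Lipschitzian, that $F$ is pseudo-Lipschitz and uniformly compactly epi-Lipschitz, and that $P$ has nonempty interior. Generalized multipliers exist without these assumptions.

**Theorem 7.1.** *Let $x_0$ be a Pareto or a weak Pareto local minimum for* (P). *Then there are $\zeta\in Z^\sharp$, $\eta\in Y^\sharp$ and $\xi\in N^\sharp(S,x_0)$, not all zero, such that $\zeta((-P)\cap B_Z)=0$ and*
$$0\in D^\sharp f(x_0)(\zeta)+D^\sharp F(x_0,0)(\eta)+\xi.$$
*Moreover:*

(a) *if $F$ is pseudo-Lipschitz at $(x_0,0)$, then $(\zeta,\eta)\ne(0,0)$;*

(b) *if the relations $\xi'\in N^\sharp(S,x_0)$ and $-\xi'\in D^\sharp F(x_0,0)(\eta')$ force $\xi'=0$ and $\eta'=0$, then $\zeta\ne0$;*

(c) *if $\operatorname{int}P\ne\varnothing$ and $\zeta\ne0$, then $\zeta^\circ\ne0$.*

*Proof.* Take $e\in P\setminus(-P)$ in the Pareto case and $e\in\operatorname{int}P$ in the weak case. No feasible $x$ near $x_0$ satisfies $f(x)+te\in f(x_0)-P$ with $t>0$.

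On $X\times Z$, near $(x_0,f(x_0))$, consider the system
$$(x,z)\in\operatorname{Gr}f,\qquad(x,0)\in\operatorname{Gr}F,\qquad x\in S,\qquad z\in f(x_0)-P.$$
The perturbation $te$ of the last relation violates the conclusion of Theorem 5.2(b). So (Q) fails for some normals $\rho,\sigma,\xi,\zeta$ to these four sets, not all zero. Taking components, we obtain
$$0\in\rho_X+\sigma_X+\xi,\qquad\rho_Z=-\zeta.$$
With $\eta=-\sigma_Y$, this is the required inclusion. Corollary 4.4 gives $\zeta((-P)\cap B_Z)=0$.

Suppose that $\zeta=0$. Since $f$ is Lipschitz, Corollary 6.1 gives $\rho=0$. Hence $\sigma_X=-\xi$, and therefore $(\eta,\xi)\ne(0,0)$. This proves the nontriviality assertion and (b). If $F$ is pseudo-Lipschitz, then $\eta=0$ would force $\sigma_X=0$ and $\xi=0$. This proves (a).

Finally, choose $e'$ and $r>0$ with $e'+rB_Z\subset P\cap B_Z$. Then $\zeta(-e'+rB_Z)\le0$, that is, $r\|\zeta\|\le\langle\zeta^\circ,e'\rangle$. This proves (c). $\square$

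*Remarks.* (1) By Theorem 4.5, the linear parts satisfy $\zeta^\circ\ge0$ on $P$ and
$$0\in D^*f(x_0)(\zeta^\circ)+D^*F(x_0,0)(\eta^\circ)+\mathbb R_+\partial_Ad(x_0,S).$$
If $F$ is uniformly compactly epi-Lipschitz, then $\eta\ne0$ implies $\eta^\circ\ne0$. Together with (a) and (c), this gives the coderivative form of [18, Theorem 5.5].

(2) Singular multipliers may be the only ones. Let $T$ be an injective, compact, self-adjoint operator on $\ell^2$, and let $v$ lie outside its range. The origin minimizes $\langle v,x\rangle$ subject to $Tx=0$, but $\lambda v+Ty=0$ forces $(\lambda,y)=(0,0)$. The conclusion of Theorem 7.1 holds with $\zeta=0$ and with $\eta$ any cluster point of an orthonormal sequence. As in finite dimensions, such an abnormal multiplier expresses the irregularity of the constraint.
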